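# Monaural blind source separation without a state space, for non-affine Itô sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single sensor records, in continuous time, the sum of an unknown number of independent sources. Each source is an Itô process, driven by finitely many Brownian motions, whose diffusion coefficients are again Itô processes to all orders. We assume no Markov property, finite-dimensional state, stationarity, ellipticity or analyticity. Call a source a speaker if it is prime (not itself locally a sum) and non-affine (a condition that replaces non-Gaussianity). We prove that the local statistics of every speaker appear on a finite list computed from the recording alone, whatever the other sources are. If the remaining background has no non-affine component, the number of speakers and their volatilities are determined exactly. If, in addition, the local statistics of two speakers never coincide, each waveform is determined up to a process of zero quadratic variation. This ambiguity shrinks to a deterministic function when each waveform is a functional of its own local statistics and those statistics have mutually singular laws. An unknown smooth invertible distortion of the sum is also determined along the recording, up to an affine map, if there are at least three speakers and each source, including the background, is driven by one Brownian motion. Examples show that the non-affinity assumption cannot be dropped.

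## 1. INTRODUCTION

A listener can follow a voice in a monaural recording without a model of the speaker or of the competing sounds. Levin [1] took this ability as the motivation for a geometric approach to blind source separation (BSS). His method, however, needs enough sensors to determine the joint state of all the sources. This paper returns to the problem with one sensor.

In the usual formulation of BSS, the observations are an invertible function of a source vector with independent components,

$$\tilde x(t)=f[x(t)]. \tag{1}$$

If $f$ is linear, the sources are identifiable when at most one is Gaussian [2]. For nonlinear $f$, Levin used the local velocity covariance as a metric on state space, and located the sources through projectors that are invariant under parallel transfer. Related geometric methods appear in [3,4], and identifiability theorems based on temporal structure in [5–7]. All of these require the observations to determine the state.

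In the monaural problem, we observe only the scalar

$$y(t)=s_1(t)+\dots+s_k(t)+\nu(t), \tag{2}$$

where $\nu$ is a background, or else an unknown nonlinear function of this sum. Established approaches use source models trained in advance [8] or nearly disjoint spectra [9]. Furstenberg [10] proved exact filtering results for disjoint stationary processes, but two processes of positive entropy are never disjoint. One can also try to rebuild a state space from the scalar record [11], but a source with memory need not have a finite-dimensional state.

We show that the state space is unnecessary. The volatility of $y$ is a second observable process. Its covariation with $y$ is a third, and so on. At each instant these quantities define a formal geometry, in which each independent source corresponds to a projector. The main work is to prove that the projectors of prime, non-affine sources are canonical (Theorem 1). This gives the separation statements listed in the abstract (Theorem 2). For three or more speakers, with every source driven by a single Brownian motion, it also allows an unknown sensor nonlinearity (Theorem 3).

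The closest precedents come from probability theory. Yor [12] used iterated covariations to find the filtrations of certain quadratic functionals of Brownian motion. Quadratic variation serves as an additional observation in singular filtering [13,14]. In those works the model is known and finite-dimensional, whereas here it is neither. Memory also makes the directional derivatives fail to commute, so the Levi-Civita connection and de Rham's theorem, which underlie [1,4], are unavailable. We replace them with an argument about ideals. The formal series we use are those of Fliess [15], and the use of descending subspaces of finite codimension is modeled on the theory of transitive Lie algebras [16].

Section 2 contains the theorems and their proofs. Section 3 gives sources that satisfy the hypotheses and examples of failure. Section 4 discusses limitations, and the Appendix proves the criteria used in Section 3.

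## 2. THEORY

This Section attaches an algebraic object to each instant of a recording, proves that its non-affine components are unique, and then follows those components through time.

Let $W$ be an $n$-dimensional Brownian motion in some filtration, with $0\le t\le T$. A continuous adapted process $X$ is *Itô-smooth* if

$$dX=b\,dt+\sum_{a=1}^n (D_aX)\,dW^a,\qquad \int_0^T b^2dt<\infty\ \text{ a.s.}, \tag{3}$$

where each $D_aX$ is a continuous adapted process of the same form, and so on indefinitely. By Itô's formula, this class is closed under $C^\infty$ functions, and the $D_a$ are derivations. They need not commute. Write $\nabla X=(D_aX)_a$ and

$$\Gamma(X,X')=\langle\nabla X,\nabla X'\rangle=\frac{d}{dt}[X,X']. \tag{4}$$

A *source* is an Itô-smooth process. The sources in Eq. (2), including $\nu$, have their own Brownian motions and mutually independent filtrations.

Let $\mathfrak F$ be the free commutative nonassociative real algebra on one generator $\xi$, with product $\circ$. We call its elements *brackets*. They act on a source by linearity and the rules

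$$\xi(s)=s,\qquad (u\circ w)(s)=\Gamma(u(s),w(s)).$$

The *profile* of $s$ at time $t$ is the bilinear form

$$\sigma_s(t):(u,w)\mapsto (u\circ w)(s)(t)$$

on $\mathfrak F$. This is what we mean by local statistics. Its $(\xi,\xi)$ entry is the squared volatility, and its rank, which is at most $n$, is the *rank* of the source at $t$.

Covariations are limits in probability of sums of products of increments, so the profile is computed from the path alone. Independence gives $w(y)=\sum_i w(s_i)+w(\nu)$. Hence profiles add.

Next we define Taylor expansions. Let $\mathcal A_n$ be the space of real functions on finite strings in the letters $1,\dots,n$. Its elements are *germs*. Write $F(0)$ for the value on the empty string, and put $(D_aF)(\alpha)=F(\alpha a)$. Give $\mathcal A_n$ the shuffle product, for which $(FG)(0)=F(0)G(0)$ and each $D_a$ is a derivation. The *order* of $F$ is the length of the shortest string on which it is nonzero. Germs with $F(0)>0$ have inverses and square roots.

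By Radford's theorem [17], the finitely supported germs form a graded polynomial ring over $\mathbb R$. Looking at lowest-order terms shows that $\mathcal A_n$ is an integral domain, and that the order of a sum of squares is twice the least order of the germs being squared. Let $\mathcal K$ be the fraction field. Every subspace of $\mathcal K^n$ then has an orthogonal complement. A vector $X\in\mathcal K^n$ acts as the derivation $XF=\langle X,\nabla F\rangle$.

The germ of an Itô-smooth process $X$ at time $t$ is the function

$$a_1\dots a_m\mapsto (D_{a_1}\cdots D_{a_m}X)(t).$$

Taking germs respects products and the $D_a$. Brackets and profiles of germs are defined as before.

The first lemma does the work that analyticity would otherwise do. Its proof uses the one-step Gaussian approximation of [18].

**Lemma 1.** *Let $X$ be Itô-smooth and fix $t>0$. Almost surely, if $X(t)=0$, then the whole germ of $X$ at $t$ vanishes.*

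*Proof.* By Eq. (3) and the continuity of $\nabla X$,

$$X(t)=X(t-\epsilon)+\langle\nabla X(t-\epsilon),W(t)-W(t-\epsilon)\rangle+R_\epsilon,$$

where $R_\epsilon/\sqrt\epsilon\to0$ in probability. Condition on the past at time $t-\epsilon$. If $|\nabla X(t-\epsilon)|>\delta$, the sum of the first two terms lies in $[-\eta\sqrt\epsilon,\eta\sqrt\epsilon]$ with probability at most $\eta/\delta$. Letting $\epsilon\to0$ gives

$$\mathbb P\big(X(t)=0,\ |\nabla X(t)|>2\delta\big)\le\eta/\delta .$$

Let $\eta\to0$ and then $\delta\to0$. Thus $X(t)=0$ almost surely implies $\nabla X(t)=0$. Apply this to every iterated derivative of $X$. ∎

Applying Lemma 1 to countably many minors gives the following property.

**(G)** For a fixed subspace $U\subset\mathfrak F$, almost surely the germs $\nabla w(s)$, $w\in U$, have the same rank at $0$ as over $\mathcal K$.

A germ $s\in\mathcal A_r$ is *reduced* if the vectors $\nabla w(s)(0)$ span $\mathbb R^r$. We write $w$ for $w(s)$ when the germ is understood.

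**Lemma 2.** *A germ satisfying the rank equality in (G) for $U=\mathfrak F$ has the same profile and constant term as some reduced germ. Two reduced germs with the same profile differ only by a constant and a change of orthonormal frame.*

*Proof.* Choose brackets $z_1,\dots,z_r$ whose gradients at $0$ form a basis of the span of all the $\nabla w(0)$. For definiteness, take the first suitable tuple of monomials in a fixed enumeration. Gram–Schmidt turns the $\nabla z_a$ into orthonormal vectors $e_a\in\mathcal A_n^n$. Define $\tau:\mathcal A_n\to\mathcal A_r$ by

$$(\tau F)(a_1\dots a_m)=(e_{a_1}\cdots e_{a_m}F)(0).$$

This is an algebra homomorphism with $\tau e_a=D_a\tau$. By hypothesis every $\nabla w$ lies in the span of the $e_a$, so $\Gamma(u,w)=\sum_a(e_au)(e_aw)$. Hence $\tau w(s)=w(\tau s)$, and $\tau s$ is the required reduced germ.

Each $e_a$ is a combination of the derivations $\Gamma(z_b,\cdot)$, with coefficients that are fixed functions of the $\Gamma(z_b,z_c)$. Therefore every nonconstant coefficient of $\tau s$ is a function of the profile.

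If $s$ is already reduced, then $e_a=\sum_b O_{ab}D_b$ with $O$ orthogonal. On lowest-order terms of order $m$, the map $\tau$ acts by $O(0)^{\otimes m}$. So $\tau$ is an automorphism that preserves order and $\Gamma$. These automorphisms and their inverses generate what we call changes of orthonormal frame. ∎

We write $\bar s$ for the reduced germ of a source at a given time. The notions defined next are invariant under changes of frame, so they depend only on the profile.

A *splitting* of a reduced germ is a symmetric idempotent matrix $P$ over $\mathcal A_r$ such that, with $\Gamma_P(F,G)=\langle P\nabla F,\nabla G\rangle$,

$$\nabla\,\Gamma_P(F,G)=P\,\nabla\,\Gamma(F,G) \tag{5}$$

for all brackets $F,G$. If $P$ is a splitting, so is $1-P$. If the germ is a sum of germs on disjoint sets of letters, the coordinate projectors are splittings. Equation (5) takes the place of the parallel transfer condition in [1].

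The *profile of $P$* is $(u,w)\mapsto\Gamma_P(u,w)(0)$. A reduced germ is *prime* if $r\ge1$ and its only splittings are $0$ and $1$.

A profile $\sigma$ is *affine* if, for some $u\in\mathfrak F$, the functional $\sigma(u,\cdot)$ is nonzero and vanishes on an ideal of finite codimension in $\mathfrak F$. We apply the same word to germs and splittings through their profiles.

To see the reason for the name, let $s$ be a coordinate of a finite-dimensional diffusion whose covariance matrix is an affine function of the state [19]. All its brackets are affine functions of the state. Those that are constant form an ideal of finite codimension, so every nonzero profile of $s$ is affine. Gaussian diffusions are the simplest case.

A source is a **speaker** if, for almost every $t$, its reduced germ is almost surely prime and non-affine. A source is **voiceless** if, for almost every $t$, almost surely every nonzero splitting of its reduced germ is affine. The zero process is voiceless, as is any finite sum of coordinates of independent affine diffusions.

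Finally, let $V$ be the set of germs that agree with some bracket up to each finite order. It is closed under $\Gamma$, and Eq. (5) extends to $F,G\in V$. For a splitting $P$, put

$$V_P=\{F\in V:\ P\nabla F=\nabla F\}.$$

Equation (5) gives $\Gamma(V_P,V)\subset V_P$. We call $P$ *isolated* if the gradients of the elements of $V_P$ span the image of $P$. Informally, this means that limits of brackets can cancel all the other sources while retaining every direction of this one.

**Lemma 3.** *Fix $t>0$. Let $s$ be a source, and let $\rho$ be a random germ on finitely many other letters, independent of $s$. Let $P$ be the projector onto the letters of $\bar s$, and form $V$ from $\bar s+\rho$. Almost surely, either $\bar s$ is affine, or every real vector in the image of $P$ equals $\nabla F(0)$ for some $F\in V$ with $P\nabla F=\nabla F$.*

*Proof.* By independence, we may hold $\rho$ fixed. Set

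$$U_m=\{w\in\mathfrak F:\ \nabla w(\rho)\text{ has order at least }m\}.$$

These subspaces decrease, have finite codimension, and satisfy $\mathfrak F\circ U_{m+1}\subset U_m$. Almost surely, (G) holds for all of them.

Let $C_m$ be the $\mathcal K$-span of the $\nabla w(s)$ with $w\in U_m$. Choose $m$ beyond which $C_m$ is a constant space $C$. Choose $b_1,\dots,b_p\in U_{m+1}$ whose gradients on $s$ form a basis of $C$ and are independent at $0$. Put

$$I=\{w:\nabla w(s)\in C\}\supset U_m .$$

For $w\in I$ and $u\in\mathfrak F$, we have on $s$, in matrix notation,

$$\Gamma(u,w)=\Gamma(u,b)\,\Gamma(b,b)^{-1}\,\Gamma(b,w). \tag{6}$$

The entries of $\Gamma(u,b)$, $\Gamma(b,b)$ and $\Gamma(b,w)$ come from $U_m$, so their gradients lie in $C$. Thus $u\circ w\in I$, and $I$ is an ideal of finite codimension.

If $p$ is less than the rank of $s$, choose $u$ such that $\nabla u(s)(0)$ is nonzero and orthogonal to all the $\nabla b_j(s)(0)$. By Eq. (6), the nonzero functional $\sigma_s(u,\cdot)$ vanishes on $I$. So $\bar s$ is affine.

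Otherwise, the profile has full rank on every $U_m$. Fix a real vector $c$ in the image of $P$. For every $m\ge1$, some bracket $F$ of $\bar s+\rho$ has $\nabla F(0)=c$, with $(1-P)\nabla F$ of order at least $m$. The truncations of these brackets to strings of length at most $m$ form a nonempty finite-dimensional affine space. These spaces form an inverse system. Its limit is nonempty, because the images in each space stabilize. An element of the limit is the required $F$. ∎

The next lemma is the central step. It compares splittings that may come from unrelated explanations of the same recording.

**Lemma 4.** *Let $P$ and $Q$ be isolated splittings of a reduced germ, with $P$ non-affine. Then $PQ=QP$, and $PQ$ is a splitting.*

*Proof.* Work over $\mathcal K$. Let $A$ and $B$ be the images of $P$ and $Q$. For a subspace $S$, write $\Pi_S$ for the orthogonal projector and $\Gamma_S$ for $\Gamma_{\Pi_S}$. Put $J=V_P\cap V_Q$, so that

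$$\Gamma(J,V)\subset J,\qquad \Gamma(V_P,V_Q)\subset J .$$

Let $C\subset A\cap B$ be the span of the gradients of $J$. Let $\mathcal K_0$ be the field generated by $J$ and $\mathbb R$. Its elements have gradients in $C$. Decompose $A$ orthogonally as

$$A=C\oplus N\oplus Y,\qquad N=A\cap B^\perp .$$

We will show that $Y=0$. Choose $z_a\in V_P$ and $z'_\beta\in V_Q$ whose gradients are bases of $A$ and $B$.

*Step 1: for $X\in Y$ and $F,G\in V$,*

$$X\,\Gamma(F,G)=X\,\Gamma_Y(F,G). \tag{7}$$

We check that the other three parts of $\Gamma(F,G)$ have gradients orthogonal to $Y$. For $\Gamma_{1-P}$, this is Eq. (5). The part $\Gamma_C(F,G)$ is given by the right side of Eq. (6) with the $b_j$ taken from $J$, so it lies in $\mathcal K_0$.

The space $N$ consists of the vectors $\sum_a t_a\nabla z_a$ such that $\sum_a t_a\Gamma(z_a,z'_\beta)=0$ for all $\beta$. These equations have coefficients in $J$, so $N$ has a basis in which all $t_a\in\mathcal K_0$. A vector $\mathbf n$ of this basis satisfies $Q\mathbf n=0$, and therefore

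$$\langle \mathbf n,\nabla F\rangle=\sum_a t_a\Gamma(z_a,F)=\sum_a t_a\Gamma_{1-Q}(z_a,F).$$

The middle expression has gradient in $A$, and the last has gradient in $C+B^\perp$. So the gradient lies in $A\cap(C+B^\perp)=C\oplus N$.

Inner products of the basis vectors are $\mathcal K_0$-combinations of such expressions, so their gradients also lie in $C\oplus N$. The same then holds for $\Gamma_N(F,G)$, which is a rational function of these quantities. This proves Eq. (7).

*Step 2: the derivatives along $Y$ span a finite-dimensional space.* Since $PB=C\oplus Y$, the vectors

$$X_\beta=(P-\Pi_C)\nabla z'_\beta$$

span $Y$. For $F\in V_P$,

$$X_\beta F=\Gamma(z'_\beta,F)-\Gamma_C(z'_\beta,F)\in\mathcal K_0,$$

and so $X_\gamma X_\beta F=0$.

Consider the linear maps $\ell_a(w)=\Gamma(z_a,w)$ from $\mathfrak F$ to $V_P$. By the preceding identity, the $\mathcal K$-span of the finitely many maps $\ell_a$ and $X_\beta\ell_a$ is stable under every $X_\gamma$. It contains $w\mapsto X_\beta w$, because $X_\beta\in A$. Hence the $\mathcal K$-span $L$ of all the maps

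$$w\mapsto X_{\beta_1}\cdots X_{\beta_m}w,\qquad m\ge1,$$

is finite-dimensional.

We can write $\Gamma_Y(u,w)=\sum g^{\beta\gamma}(X_\beta u)(X_\gamma w)$, with $g^{\beta\gamma}\in\mathcal K$ independent of $u$ and $w$. Equation (7) and the Leibniz rule now give

$$\lambda\in L,\ u\in\mathfrak F\quad\Longrightarrow\quad\lambda(u\circ\,\cdot\,)\in L. \tag{8}$$

*Step 3: if $Y\neq0$, then $P$ is affine.* Take a nonzero $X\in Y$ and clear its denominators. Let $\Theta$ range over all finite compositions of multiplication operators $w\mapsto u\circ w$, including the identity. By Eq. (8), each row of the matrix

$$\big(\langle X,\nabla(\Theta w)\rangle\big)_{\Theta,w}$$

belongs to $L$. So its minors of size $\dim L+1$ vanish.

Let $X^0$ be the lowest-order homogeneous part of $X$. Taking the lowest-order terms of these minors shows that the matrix $(\langle X^0,\nabla(\Theta w)(0)\rangle)$ also has rank at most $\dim L$. Likewise, $PX=X$ gives $P(0)X^0=X^0$.

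The entries of $X^0$ lie in a real polynomial ring. Evaluate them at a real point where $X^0\ne0$. We obtain a nonzero $c\in\mathbb R^r$ with $P(0)c=c$, such that

$$\{w:\ \langle c,\nabla(\Theta w)(0)\rangle=0\text{ for all }\Theta\}$$

has finite codimension. This subspace is an ideal.

Since the germ is reduced, $c=\nabla u(0)$ for some bracket $u$. The functional $w\mapsto\Gamma_P(u,w)(0)=\langle c,\nabla w(0)\rangle$ is nonzero and vanishes on the ideal. So $P$ is affine, contrary to hypothesis.

*Step 4: conclusion.* We now have $A=C\oplus N$, so $PQ=QP=\Pi_C$. The space $N$ is spanned by the vectors $(1-Q)\nabla z_a$. Thus $\Gamma_N(F,G)$ is a rational function of values of $\Gamma_{1-Q}$ on $V$, and its gradient lies in $B^\perp$. The gradient of $\Gamma_C(F,G)$ lies in $B$. Since $\Gamma_P=\Gamma_C+\Gamma_N$, applying $Q$ to Eq. (5) yields

$$\nabla\Gamma_C(F,G)=QP\,\nabla\Gamma(F,G).\qquad∎$$

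Order splittings by inclusion of their images. A **voice** of a reduced germ is a minimal nonzero splitting that is isolated and non-affine. By Lemma 4, distinct voices are orthogonal, so there are at most $r$ of them. By Lemma 2, the unordered list of their profiles depends only on the profile of the germ. We call it the *voice list*.

**Theorem 1.** *Let $y$ be given by Eq. (2), where $s_1,\dots,s_k$ are speakers and $\nu$ is any source, all independent. For almost every $t$, almost surely, the voice list computed from $\sigma_y(t)$ contains $\sigma_{s_1}(t),\dots,\sigma_{s_k}(t)$, with multiplicity. If $\nu$ is voiceless, it contains nothing else.*

*Proof.* Put the reduced germs on disjoint sets of letters, and let $\bar y=\sum_i\bar s_i+\bar\nu$. Its profile is $\sigma_y(t)$. Let $P_1,\dots,P_k,P_\nu$ be the coordinate projectors.

Apply Lemma 3 to each speaker, taking for $\rho$ the sum of the other reduced germs. The span of the $\nabla w(\bar y)(0)$ then contains every speaker's block. It also projects onto the block of $\bar\nu$. So $\bar y$ is reduced, and each $P_i$ is an isolated non-affine splitting with profile $\sigma_{s_i}(t)$.

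Restriction to the strings in one block is an algebra homomorphism that commutes with that block's derivations. It carries a splitting $R\le P_i$ to a splitting of $\bar s_i$ with the same value at $0$. Primality gives $R(0)=0$ or $R(0)=P_i$. An idempotent matrix that vanishes at $0$ is zero, so $R=0$ or $R=P_i$. Thus each $P_i$ is a voice.

Any other voice is orthogonal to all the $P_i$, and so lies below $P_\nu$. It restricts to a nonzero splitting of $\bar\nu$ with the same non-affine profile. This is impossible if $\nu$ is voiceless. ∎

We next compare two explanations of a whole recording. They are defined on one probability space, but no relation between their filtrations is assumed. Two models whose recordings have the same law can always be coupled in this way, by making them conditionally independent given the recording. We say that a process has *zero quadratic variation* if its sums of squared increments along uniform partitions tend to zero in probability.

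**Theorem 2.** *Suppose that*

$$y=\sum_{i=1}^k s_i+\nu=\sum_{j=1}^{k'}s'_j+\nu',$$

*where each representation consists of independent speakers and an independent voiceless background.*

*(a) Then $k=k'$. Almost surely, the two unordered lists of speaker profiles, and in particular of volatilities, agree at every time.*

*(b) Suppose also that, almost surely, $\sigma_{s_1}(t),\dots,\sigma_{s_k}(t)$ are distinct for all $t\in(0,T)$. Then there is a random permutation $\pi$, constant in time, such that $s_i$ and $s'_{\pi(i)}$ have the same profile path and $s_i-s'_{\pi(i)}$ has zero quadratic variation.*

*(c) Suppose further that every speaker in both representations is a measurable function of its own profile path, and that the profile paths of the $s_i$ have mutually singular laws. Then, after a deterministic renumbering, each $s_i-s'_i$ is a deterministic function of time.*

*Proof.* (a) Apply Theorem 1 at a countable dense set of times, and use the continuity of each entry of each profile.

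(b) For each permutation, the set of times at which it matches the profiles is closed. These sets partition $(0,T)$, so one of them is the whole interval.

For $w\in\mathfrak F$, the quadratic variation of $s_i-w(y)$ has the continuous density

$$q_w=\sigma_{s_i}(\xi,\xi)-2\sigma_{s_i}(\xi,w)+\sigma_y(w,w).$$

The quadratic variation of $s'_{\pi(i)}-w(y)$ has the same density. Whenever $\bar y$ is reduced, some $w$ satisfies $\nabla w(\bar y)(0)=\nabla\bar s_i(0)$. Hence, almost surely, the infimum of $q_w(t)$ over brackets with rational coefficients is zero for almost every $t$.

Given any subsequence of the uniform partitions, pass to a further one along which all these quadratic variations converge almost surely, for all speakers, rational brackets and rational intervals. Fix an outcome and $\epsilon>0$. By the continuity of the $q_w$, we can divide $[0,T]$ at finitely many rational points and choose a rational $w$ on each piece, so that the integrals of $q_w$ total less than $\epsilon$. On each piece, write

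$$s_i-s'_{\pi(i)}=\big(s_i-w(y)\big)-\big(s'_{\pi(i)}-w(y)\big).$$

The upper limit of the sums of squared increments is then at most $4\epsilon$. This proves (b).

(c) Let $\mu_i$ and $\mu'_j$ be the laws of the profile paths. By (b) and independence,

$$\prod_i\int f\,d\mu_i=\prod_j\int f\,d\mu'_j$$

for every bounded measurable $f$. Products of linear forms factor uniquely, and each factor equals $1$ at $f=1$. So $\mu_i=\mu'_i$ after renumbering. Mutual singularity then forces $\pi$ to be the identity.

Now $d_i=s_i-s'_i$ is a function of the $i$th profile path, and $\nu'=\nu+\sum_i d_i$. Each of $\nu$ and $\nu'$ is independent of the family of profile paths. Conditioning on that family gives

$$\mathbb E\,e^{\mathrm i\theta\nu'(t)}=e^{\mathrm i\theta\sum_j d_j(t)}\;\mathbb E\,e^{\mathrm i\theta\nu(t)} .$$

For small $\theta$ the expectations are nonzero, so $\sum_j d_j(t)$ is deterministic. Its terms are independent, so each is deterministic. ∎

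An ear responds nonlinearly to the sum of the sound waves. If $\phi(y)=\phi'(y')$ for two invertible responses, then $y'=\psi(y)$ with $\psi=\phi'^{-1}\circ\phi$. The last theorem limits this freedom.

**Theorem 3.** *Let $y$ and $y'$ be mixtures as in Theorem 1, in which each source, including the background, is driven by one Brownian motion. Suppose that $y$ has at least three speakers, and that $y'=\psi(y)$ for a $C^\infty$ diffeomorphism $\psi$ of $\mathbb R$. Then, almost surely, $\psi''(y(t))=0$ for all $t$.*

*Proof.* Fix a time and an outcome for which the proof of Theorem 1 applies to both mixtures. Since $\mathcal A_1=\mathbb R[[x]]$, we have

$$\bar y=\sum_{i=1}^r h_i(x_i),\qquad r\ge3,\qquad h_i'(0)\neq0,$$

where $D_i$ acts as $\partial/\partial x_i$. A nonconstant linear germ is affine, so at most one $h_i'$ is constant.

The brackets of $Z=\psi(\bar y)$ are polynomials in the $\psi^{(m)}(\bar y)$ and the brackets of $\bar y$, and the same holds in reverse for $\psi^{-1}$. So $Z$ is reduced and has the profile of $y'$.

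By Lemma 2, the coordinate derivations of $\bar y'$ become an orthonormal frame $e_j=\sum_aO_{ja}D_a$. These derivations commute on the brackets of $Z$, and they satisfy $e_jZ\ne0$ and $e_je_lZ=0$ for $j\ne l$. The $D_a$ also commute on these brackets. Since the gradients of the brackets span, we get $e_jO_{la}=e_lO_{ja}$. Thus $\sum_a(e_jO_{la})O_{ma}$ is symmetric in $j,l$ and antisymmetric in $l,m$. It therefore vanishes, and $O$ is constant.

Number the frame so that $e_1=\sum_ic_iD_i$ belongs to a speaker of $y'$. The vector $c$ is an eigenvector of the Hessian of $Z$, which means that

$$c_ih_i''+\kappa h_i'=\lambda c_i,\qquad \kappa=\frac{\psi''(\bar y)}{\psi'(\bar y)}\,e_1\bar y,\qquad\lambda=\frac{e_1^2Z}{\psi'(\bar y)}. \tag{9}$$

Suppose that $\psi''(y(t))\ne0$. Then $\kappa\ne0$, and so every $c_i\ne0$. For $i\ne j$, the determinant $c_jh_i'-c_ih_j'$ is a nonzero series. Equations (9) for $i$ and $j$ therefore express $\kappa$ and $\lambda$ in terms of $x_i$ and $x_j$ alone. Since $r\ge3$, both are constant.

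Applying $e_2$ to $e_1^2Z=\lambda\psi'(\bar y)$ gives $0=\lambda\psi''(\bar y)\,e_2\bar y$, so $\lambda=0$. The germ of that speaker is then linear, hence affine, which is a contradiction. Continuity extends the conclusion to all $t$. ∎

If the supports of the variables $y(t)$ fill an interval, then $\psi$ is affine on that interval. Rescaling preserves speakers and voiceless sources. So, for voiceless backgrounds, Theorem 2 applies up to one common scale factor.

## 3. EXAMPLES

We first show that speakers are abundant. The following proposition is proved in the Appendix.

**Proposition.**

*(i) Let $s$ be driven by one Brownian motion, and put $v=(Ds)^2$ and $\partial=(Ds)^{-1}D$. If $Ds\ne0$ and $\partial^2v\ne0$ almost surely for almost every $t$, then $s$ is a speaker.*

*(ii) For each $n\ge1$, there is a nonzero polynomial in finitely many coefficients of a germ in $\mathcal A_n$ whose nonvanishing implies that the germ is reduced, prime and non-affine.*

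*(iii) Let $dx=b\,dt+\Sigma(x)\,dW$ in $\mathbb R^n$, with $b$ as in Eq. (3) and $\Sigma$ smooth and invertible. Suppose that $x(t)$ has a density for $t>0$. For every $h\in C^\infty$ and Lebesgue-almost every polynomial $p$ of degree at most a sufficiently large $d(n)$, the process $(h+p)(x)$ is a speaker.*

For an explicit example with memory, take

$$ds_i=b_i\,dt+\sqrt{1+\alpha_i(s_i-m_i)^2}\;dW_i,\qquad m_i(t)=\int_0^tK_i(t-u)\,s_i(u)\,du. \tag{10}$$

Here $b_i$ is any Lipschitz functional of the past of $s_i$, the kernels $K_i$ are arbitrary $C^1$ functions, and the $\alpha_i>0$ are distinct. Volatilities of this kind were introduced in [20].

We have $\partial v=2\alpha_i(s_i-m_i)$ and $\partial^2v=2\alpha_i$, and both are functions of the profile. So these sources are speakers, their profiles never coincide, and the profile paths have mutually singular laws. The profile gives $s_i-m_i$, which determines $s_i$ through a Volterra equation. All parts of Theorem 2 therefore apply, for any number of such sources in a Brownian or Ornstein–Uhlenbeck background of any strength.

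The mechanical systems of [1, Section 3] have differentiable paths. When they are coupled to a Langevin bath with constant friction, they fit a variant of the theory. Replace $dX$ by $d\dot X$ in Eq. (3), and take all quadratic variations of time derivatives. The $D_a$ are still derivations, and $\Gamma$ is a constant multiple of Levin's contravariant metric. In Lemma 1, the Gaussian term and the remainder now have sizes $\epsilon^{3/2}$ and $o(\epsilon^{3/2})$. The other proofs are unchanged.

The following examples show the role of the hypotheses.

1. **Affine sources.** The law of a sum of independent Brownian motions depends only on the total variance. The law of a sum of independent squared Bessel processes depends only on the total dimension and initial value [21]. These sources are prime, yet neither their number nor their volatilities can be identified. In particular, non-Gaussianity is not enough.
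2. **Coinciding profiles.** Two independent copies of a scalar Markov diffusion can be exchanged at their first meeting time. This changes neither their joint law nor their sum.
3. **The residual ambiguity.** An independent random $C^1$ process can be added to either of two speakers without changing any profile. So part (b) cannot give the waveforms exactly without a further assumption.

## 4. DISCUSSION

Levin described separability as an intrinsic property of a stimulus, read from the local covariances of a complete set of measurements. For the additive mixtures considered here, one measurement suffices. The same local covariances, iterated at a single instant, single out every prime non-affine source. The trajectory does not have to cover a state space or return to any earlier condition, and the strength of the background plays no role in Theorem 1.

These are identifiability theorems for an exact continuous-time record. They give no error bound at a finite sampling rate, and each further covariation will be harder to estimate than the last. Each source must be Itô-smooth with finitely many driving noises, which excludes white measurement noise and rough volatility. The unknown sensor nonlinearity is treated only under the hypotheses of Theorem 3. Finally, although non-affinity cannot be dropped, we do not claim that it is necessary in every individual mixture.

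## APPENDIX: PROOF OF THE PROPOSITION

For a reduced germ, let $\mathcal M$ be the set of matrices $M_w=(D_aD_bw(0))_{a,b}$, where $w$ ranges over the brackets with $\nabla w(0)=0$.

**Claim.** *Suppose that $\mathcal M$ has no common invariant subspace other than $0$ and $\mathbb R^r$. Then the germ is prime. If the germ is also affine, no bracket has a nonzero gradient of order at least two.*

For $w$ as above and any bracket $u$, we have $\nabla\Gamma(w,u)(0)=M_w\nabla u(0)$. Equation (5) at $0$ shows that $P(0)$ commutes with $\mathcal M$ for every splitting $P$. This proves primality.

Suppose that the germ is affine, with ideal $I$. The space $\{\nabla u(0):u\in I\}$ is proper and invariant under $\mathcal M$, so it is zero. Suppose that all gradients from $I$ have order at least $m\ge1$. Then, for $u\in I$ and every bracket $z$, the germ $\Gamma(z,u)$ vanishes at $0$ and has gradient of order at least $m$. So it has order at least $m+1$. Since the germ is reduced, $\nabla u$ has order at least $m+1$. By induction, $I$ gives only constants, and the brackets span a finite-dimensional space.

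If some $\nabla w$ had finite order $p\ge2$, then $\nabla\Gamma(w,w)$ would have order $2p-1>p$. Iterating would give infinitely many orders in a finite-dimensional space. This proves the Claim.

*(i)* In rank one, the hypothesis of the Claim is automatic. Use $s$ as the formal variable and write $v=a(s)$, so that $\Gamma(F,G)=aF'G'$. Suppose that the germ is affine and $a''\ne0$. By the Claim, the brackets and constants span a space of dimension at most three. Put $u=a'$. Both $\{1,s,a\}$ and

$$\{a,\ au,\ au^2\}=\{\Gamma(s,s),\ \Gamma(s,a),\ \Gamma(a,a)\}$$

are independent, so both are bases. Hence $a=1/q(u)$ and $s=p(u)/q(u)$ for polynomials $p,q$ of degree at most two.

Since $u$ is nonconstant, the relation $da/ds=u$ gives the polynomial identity

$$-q'=u\,(p'q-pq').$$

The Wronskian $p'q-pq'$ is nonzero because $s$ is nonconstant. Comparing degrees shows that it is constant and that $q''\ne0$. Differentiating the Wronskian gives $p''q=pq''$. So $p$ is proportional to $q$, which is a contradiction.

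*(ii)* Suppose that the brackets realize all possible coefficients on strings of lengths one, two and three. Then the germ is reduced, and the Claim shows that it is prime and non-affine. This property follows from the nonvanishing of a determinant that is polynomial in finitely many coefficients of $s$. It remains to find one germ that has the property.

Take $\nabla s(0)=(1,0,\dots,0)$, and put $w_0=\xi$ and $w_{j+1}=\xi\circ w_j$. For $j\ge1$ and a nonempty string $\alpha$, induction on $j$ gives

$$D_\alpha w_j(0)=2D_\alpha D_1^{\,j}s(0)+\text{a polynomial in coefficients of }s\text{ of length less than }|\alpha|+j. \tag{11}$$

So the coefficients of $s$ of lengths $j+1$, $j+2$ and $j+3$ can be chosen to give $w_j$ any prescribed coefficients of lengths one, two and three. Do this successively for $j=1,4,7,\dots$ until a basis is obtained.

*(iii)* Here $D_a=\sum_i\Sigma_{ia}\partial_i$. Fix a point, and use linear coordinates in which $\Sigma$ is the identity there. Equation (11) holds with ordinary partial derivatives in place of the $D_a$. Hence, outside a proper algebraic set of jets of $h+p$ of some order $d(n)$, the brackets realize all ordinary derivatives of orders one to three at that point.

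In that case the germ is reduced, $\mathcal M$ contains all symmetric matrices, and some gradient has order exactly two. By the Claim, the germ is prime and non-affine. At each point this holds for almost every $p$. By Fubini's theorem, for almost every $p$ it holds at almost every point, and hence almost surely at $x(t)$. ∎
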